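# THE OPERATOR FARKAS LEMMA IN ORDERED BANACH SPACES AND JORDAN OPERATOR ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Duality for strong vector optimization is usually developed for an objective space $Z$ with the least upper bound property. A basic result is the Farkas lemma for operators ([20, Th. 2.11]; see also [5]). Let $Y$ be ordered by a cone $Q$, let $S:X\to Y$ and $A:X\to Z$ be linear, and let the system $Sx\ge y_0$ satisfy Slater's condition. Then

$$\text{(F)}\qquad [\,Sx\ge y_0\Rightarrow Ax\ge z_0\,]\ \Longrightarrow\ \exists T\in L^+(Y,Z):\ TS=A,\ Ty_0\ge z_0 .$$

The hypothesis on $Z$ cannot be dropped when statements of this kind are required for all constraint cones at once ([4], [6], [18]). However, a given problem has only one constraint cone, and the hypothesis excludes the semidefinite order and every noncommutative operator algebra.

We determine all pairs $(Q,Z)$ for which (F) holds, when $Q$ is pointed, lineally closed and has a core point, and $Z$ is the dual of a Banach space with a closed, normal, generating cone (Theorem 3.2). No dimension is restricted. Apart from lattices $Z$ and the case $\dim Y\le 2$, there are exactly two families:

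- $Q$ is the three-dimensional Lorentz cone, and every principal order ideal of $Z$ is a JBW-algebra;
- $Q$ is any Lorentz cone, and these ideals are JBW-algebras of rank at most two.

Ordered Banach spaces which are not duals are covered when multipliers are allowed in the bidual.

No algebraic or spectral structure is assumed, so it has to be constructed from the multipliers. The main step is Theorem 2.1, which produces vector measures with a least second moment. They yield an order reversing involution, and a theorem of Roelands and Tiersma [14], extending one of Walsh [19], then gives the Jordan product.

The paper has four sections. The first turns the multiplier rule into a moment problem. The second proves the necessity of our conditions, and the third completes the classification. In the fourth we characterize the absence of a duality gap for classes of nonconvex problems with one constraint, and the complete order unit spaces whose bidual is a JBW-algebra.

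**1. Preliminary Definitions and Results.** All spaces are real. $L^+$ denotes the positive linear operators and $Q^i$ the algebraic interior of $Q$. A finite-dimensional convex cone is *proper* if it is closed, pointed and solid. A *Lorentz cone* is a cone linearly isomorphic to $\{(t,h)\in\mathbb R\times H\mid t\ge\|h\|\}$, where $H$ is an inner product space. Proper cones of dimension 1 or 2 are Lorentz cones. $\mathrm{Sym}_n$ is the Jordan algebra of real symmetric $n\times n$ matrices, with the semidefinite order.

An *ordered Banach space* will mean a Banach space $E$ with a closed, normal, generating cone $E^+$. Positive functionals on $E$ are continuous, $E^*$ with the dual cone is again an ordered Banach space [2], and its order intervals are weak\* compact. We call such an $E^*$ a *dual ordered space*. If $Z$ is one and $0\ne u\in Z^+$, the *principal ideal* $Z_u=\bigcup_n[-nu,nu]$, with unit ball $[-u,u]$, is an order unit space. It is a dual Banach space by [12].

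For JB-algebras we refer to [7]. A JBW-algebra is a JB-algebra which is a dual Banach space. The maps $U_ax=2a\circ(a\circ x)-a^2\circ x$ are positive, and are order automorphisms when $a$ is invertible. We use the following known facts, in which subalgebras need not contain the unit.

(J1) A JBW-algebra with no subalgebra isomorphic to $\mathrm{Sym}_2$ is associative, hence a lattice. One with no subalgebra isomorphic to $\mathrm{Sym}_3$ is the sum of an associative algebra and an algebra of type $\mathrm I_2$ [7, §2.8 and Ch. 5]. It is therefore an $\ell^\infty$-sum of algebras $L^\infty(\Omega;U)$, where $U$ is $\mathbb R$ or a spin factor $\mathbb R\times H$ [16].

(J2) A JB-algebra generated by $1$ and two elements is a Jordan algebra of self-adjoint operators. A real associative polynomial in two variables which is invariant under reversal of words is a Jordan polynomial [7, §§2.4, 7.2].

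**Theorem 1.1** [14, Th. 1.1]. *Suppose that the interior of the cone of a complete order unit space admits an order anti-isomorphism onto itself which is homogeneous of degree $-1$. Then the space is a JB-algebra with the given unit, norm and cone.*

**Definition 1.1.** A dual ordered space $Z$ is *locally Jordan* if every $Z_u$ is a JBW-algebra with unit $u$ and cone $Z_u\cap Z^+$. It has *rank at most two* if, moreover, none of these algebras contains a subalgebra isomorphic to $\mathrm{Sym}_3$.

**Definition 1.2.** A pair $(Q,Z)$, with $Q\subset Y$, is *admissible* if one of the following holds:

(a) $Z$ is a vector lattice;

(b) $\dim Y\le2$;

(c) $Q$ is a three-dimensional Lorentz cone and $Z$ is locally Jordan;

(d) $Q$ is a Lorentz cone and $Z$ is locally Jordan of rank at most two.

**Proposition 1.1.** *Let $Q\subset Y$ be a pointed, lineally closed convex cone, $\dim Y\ge3$ and $u\in Q^i$. If all three-dimensional sections of $Q$ through $u$ are Lorentz cones, so is $Q$.*

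*Proof.* On a complement $H$ of $\mathbb Ru$ put $p(h)=\inf\{t\mid tu+h\in Q\}$. On every plane of $H$, $p$ is a linear form plus a Euclidean norm. So the odd part of $p$ is linear on $H$, and the even part is a norm satisfying the parallelogram law. Finally, $Q$ is the epigraph of $p$. ∎

From here until Theorem 3.2, $Y$ is finite-dimensional and $Q$ is proper. Let $E$ be an ordered Banach space and $V=E^*$.

A *measure* $\nu$ on a subset of $Y$ or of $\mathbb R$ will mean an additive, positively homogeneous map $z\mapsto\nu_z$ from $E^+$ into the finite positive Borel measures. If $g$ is integrable for all $\nu_z$, then $z\mapsto\int g\,d\nu_z$ extends to an element $\int g\,d\nu\in V$, which is positive when $g\ge0$. We call $\int d\nu$ the *mass* and, on $\mathbb R$, $\int t\,d\nu$ the *mean*. On a compact set, a net of measures with order bounded or weak\* convergent masses has a subnet along which every $\nu_z$ converges weakly. The limit is again a measure.

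Identify $Y\otimes V$ with $L(Y,E)^*$. For a closed pointed convex cone $R\subset Y$, let $\Sigma(R)$ be the dual cone of $\{A\in L(Y,E)\mid A(R)\subset E^+\}$.

**Proposition 1.2.** *Let $R$ be generated by a compact subset $B$ of an affine hyperplane not containing $0$. Then $\Sigma(R)$ consists of the tensors $\tau=\int_By\otimes d\nu(y)$. Each is a norm limit of finite sums $\sum q_j\otimes c_j$ with $q_j\in B$, $c_j\ge0$. If $\nu$ has mass $e$, the approximation holds in $Y\otimes V_e$.*

*Proof.* Partition $B$ into small Borel sets $B_j$ and choose $q_j\in B_j$. The coordinates of $\tau-\sum q_j\otimes\nu(B_j)$ lie in $[-\varepsilon e,\varepsilon e]$. This gives the approximation, and hence $\tau\in\Sigma(R)$. Conversely, by the bipolar theorem an element of $\Sigma(R)$ is a weak\* limit of finite sums. The masses of the corresponding measures converge weak\*, and a cluster point of these measures represents the element. ∎

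Below, $\ell$ runs over the linear forms on $Y$ which are positive somewhere on $Q$. We write $Q_\ell=\{q\in Q\mid\ell(q)\ge0\}$ and $\ell(\tau)=(\ell\otimes\mathrm{id})\tau$. We say that $(Q,E)$ satisfies (L) if, for all such $\ell$ and all $A\in L(Y,E)$,

$$\text{(L)}\qquad A(Q_\ell)\subset E^+\ \Longrightarrow\ \exists k\in E^+:\ Aq\ge\ell(q)k\quad\forall q\in Q .$$

The same property with $0\le k\in E^{**}$ is denoted by (L′).

**Proposition 1.3.** *The following statements are equivalent:*

(*i*) *$(Q,E)$ satisfies* (L′);

(*ii*) *$(Q,V)$ satisfies*
$$\text{(M)}\qquad \tau\in\Sigma(Q),\ \ell(\tau)\ge0\ \Longrightarrow\ \tau\in\Sigma(Q_\ell);$$

(*iii*) *every $A$ which is positive on $Q_\ell$ lies in the norm closure of $L^+(Y,E)+\ell\otimes E^+$.*

*Proof.* (*i*)⇒(*ii*). Write an $A$ which is positive on $Q_\ell$ as $T+\ell\otimes k$, with $T\in L^+(Y,E^{**})$ and $k\ge0$. By the norm approximation in Proposition 1.2, $\langle T,\tau\rangle\ge0$. So $\langle A,\tau\rangle\ge0$.

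(*ii*)⇒(*iii*). The dual of the cone in (*iii*) is $\{\tau\in\Sigma(Q)\mid\ell(\tau)\ge0\}$. Apply the bipolar theorem.

(*iii*)⇒(*i*). Let $A_n=T_n+\ell\otimes k_n\to A$, and take $q\in Q$ with $\ell(q)=1$. Then $0\le k_n\le A_nq$, so $(k_n)$ is bounded. A weak\* cluster point in $E^{**}$ is the required $k$. ∎

**2. Construction of the Jordan Structure.** In this section $(Q,V)$ satisfies (M). Note that $V$ is a lattice as soon as it has the Riesz decomposition property. Indeed, the upper bounds of two elements are then directed downwards, and their weak\* limit is the supremum.

**Lemma 2.1.** *Let $\dim Y=3$. If $Q$ or $Q^*$ has a two-dimensional face, then $V$ is a lattice.*

*Proof.* Suppose $Q$ has such a face. Choose a basis in $Q$ whose first two vectors generate it. The cones $Q_n=\{s\mid(s_1,s_2,s_3/n)\in Q\}$ are isomorphic to $Q$ and decrease to $\mathbb R^3_+$. If $Q^*$ has such a face, duality gives copies $Q_n$ of $Q$ which increase to a dense subset of $\mathbb R^3_+$.

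Let $c_1,c_2,c_3\ge0$ with $c_3\le c_1+c_2$, and put $\ell=s_1+s_2-s_3$. Choose $q_j^n\in Q_n$ tending to the $j$-th basis vector and having the same value of $\ell$ as that vector. By (M), for large $n$ the tensor $\sum_jq_j^n\otimes c_j$ is represented by a measure on $\{s\in(Q_n)_\ell\mid s_1+s_2+s_3=1\}$.

These sets are uniformly bounded. A cluster point $\nu$ of the measures is carried by $\{s\in\mathbb R^3_+\mid s_3\le s_1+s_2\}$, and $c_j=\int s_j\,d\nu$. Then
$$c_3=\int\min(s_1,s_3)\,d\nu+\int(s_3-s_1)_+\,d\nu\in[0,c_1]+[0,c_2].\qquad∎$$

Up to and including Theorem 2.2, assume that $\dim Y=3$ and that neither $Q$ nor $Q^*$ has a two-dimensional face. Take supporting forms $s_0,s_2$ at two different boundary rays, and a nonzero form $s_1$ vanishing on both rays. In these coordinates $Q$ is generated by $(0,0,1)$ and the points $(1,t,f(t))$, with $f$ convex.

The function $f$ is finite on $\mathbb R$, because $Q$ has only one supporting plane at $(0,0,1)$. By our assumption it is strictly convex and of class $C^1$, and
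$$f(0)=0<f(t)\quad(t\ne0),\qquad f(t)/|t|\to\infty\quad(|t|\to\infty).$$
Let $\mathcal G$ be the set of functions $t\mapsto f(at+b)$, where $a>0$, $b\in\mathbb R$.

**Lemma 2.2.** *Let $g\in\mathcal G$ be integrable for a measure $\nu$ on $\mathbb R$ with mass $e$ and mean $x$. If $x\ge\lambda e$ (resp. $x\le\lambda e$), there is a measure $\nu'$ on $[\lambda,\infty)$ (resp. $(-\infty,\lambda]$) with the same mass and mean and with $\int g\,d\nu'\le\int g\,d\nu$.*

*Proof.* By a change of variable we may take $g=f$. The points $(1,t,f(t))/(1+f(t))$ together with $(0,0,1)$ form a compact set. Hence $\tau=(e,x,\int f\,d\nu)\in\Sigma(Q)$. Apply (M) with $\ell=\pm(s_1-\lambda s_0)$. The cone $Q_\ell$ is generated by $(0,0,1)$ and the points $(1,t,f(t))$ with $\pm(t-\lambda)\ge0$. Use Proposition 1.2 and discard the atom at $(0,0,1)$. ∎

The next lemma takes the place of the missing lattice operations.

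**Lemma 2.3.** *For $n\ge2$ and $\varepsilon>0$ there is a constant $C=C(f,n,\varepsilon)\ge1$ with the following property. For all $e\ge0$ and $b_1,\dots,b_n\in[0,e]$ there is $d\in[0,e]$ such that*
$$b_i\le d+\varepsilon e\quad(1\le i\le n),\qquad d\le\tfrac12e+C(b_1+\dots+b_n).$$

*Proof.* The function $\varphi(t)=f(t)/t$ increases strictly to infinity on $(0,\infty)$. Fix $\Lambda>1$ with $\varphi(\Lambda)\ge f'(1)$, and put
$$D=\varphi(\Lambda)-\varphi(1),\qquad\psi(t)=\big(f(1)t-f(t)\big)_+/D .$$
The tangent to $f$ at $1$ shows that $\psi(t)\le1-t$ for $t\le1$. Since $\psi$ is continuous and vanishes outside $(0,1)$, for each $\eta>0$ there is $N_\eta>0$ with $\psi\le\eta+N_\eta f$.

Suppose that $m,b\in[0,e]$ and $\lambda b\le m$, where $0<\lambda<1$. Put $\kappa=1-(1-\lambda)/\Lambda$ and $p=\lambda/\kappa\in(0,1)$. Consider the measure with the three atoms
$$\frac{m-\lambda b}{\Lambda}\ \text{ at }\Lambda,\qquad\kappa b\ \text{ at }p,\qquad e-\frac m\Lambda-\Big(1-\frac1\Lambda\Big)b\ \text{ at }0 .$$
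It has mass $e$ and mean $m\le e$. Lemma 2.2 gives a measure $\nu'$ on $(-\infty,1]$ with the same mass and mean and
$$\int f\,d\nu'\le\varphi(\Lambda)m-\lambda\big(\varphi(\Lambda)-\varphi(p)\big)b\le\varphi(\Lambda)m .\tag{2.1}$$
Put $m'=m+\int\psi\,d\nu'$. The two upper bounds for $\psi$ give
$$m\le m'\le e,\qquad m'\le\eta e+\big(1+N_\eta\varphi(\Lambda)\big)m\quad\forall\eta>0.\tag{2.2}$$
From $D\psi\ge f(1)t-f$ and (2.1) we get
$$m'\ge\lambda'b,\qquad\lambda'=\lambda\,\frac{\varphi(\Lambda)-\varphi(p)}{\varphi(\Lambda)-\varphi(1)}>\lambda .$$

The number $\lambda'$ depends continuously on $\lambda\in(0,1)$. So, starting from $1/n$, a number of iterations depending only on $f,n,\varepsilon$ brings it to at least $1-\varepsilon$.

Start with $m=(b_1+\dots+b_n)/n$ and perform these iterations for $b_1,\dots,b_n$ in turn. As $m$ only increases, the final element $d\in[0,e]$ dominates every $(1-\varepsilon)b_i$. For the upper bound apply (2.2) to the steps in reverse order. At each step choose $\eta$ so small, relative to the constants already fixed, that the total coefficient of $e$ stays below $1/2$. ∎

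**Theorem 2.1.** *Let $e\ge0$, $\alpha<\beta$ and $\alpha e\le x\le\beta e$. There is a measure $\mu$ on $[\alpha,\beta]$, with mass $e$ and mean $x$, such that*
$$\int g\,d\mu\le\int g\,d\nu\tag{2.3}$$
*for every $g\in\mathcal G$ and every compactly supported measure $\nu$ on $\mathbb R$ with mass $e$ and mean $x$. The same inequality holds for $g=f*\rho$, where $\rho\ge0$ is a compactly supported mollifier, and for $g(t)=t^2$.*

*Proof.* By compactness it is enough to satisfy (2.3) for finitely many pairs $(g_i,\nu_i)$, $1\le i\le n$, with $g_i\in\mathcal G$. We shall remove the same small atoms from all the $\nu_i$, moving from left to right.

Take $r\in(0,1)$ with $\exp(12(\beta-\alpha)r)\le2$, and put
$$\varepsilon=r^2,\qquad C=C(f,n+1,\varepsilon),\qquad\theta=\frac1{(n+1)C},\qquad h=\frac{r\theta}{12}.$$
Let $\omega(r)$ be the largest vertical distance between the graph of some $g_i$ and its chord over an interval of length $3r$ in $[\alpha-1,\beta+2]$. Since $g_i\in C^1$, we have $\omega(r)=o(r)$.

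*One step.* Suppose that the current measures $\nu_i$ have common mass $\bar e$ and common mean $\bar x$, with
$$\lambda\bar e\le\bar x\le\beta\bar e,\qquad\alpha\le\lambda\le\beta-r.$$
By Lemma 2.2, replace $\nu_i$ by a measure on $[\lambda,\infty)$ without increasing $\int g_i\,d\nu_i$. Put
$$w=\bar x-\lambda\bar e,\quad L=\beta-\lambda,\quad b_0=w/L,\quad b_i=\nu_i\big((\lambda+r,\infty)\big).$$
The elements $b_0,\dots,b_n$ lie in $[0,\bar e]$ and are at most $w/r$. Take $d$ from Lemma 2.3 and set $\chi=\bar e-d$. Then
$$0\le\chi\le\bar e-b_i+\varepsilon\bar e\quad(0\le i\le n),\qquad\chi\ge\tfrac12\bar e-\frac{w}{r\theta}.\tag{2.4}$$

Add to $\nu_i$ the atom $\theta\varepsilon\bar e$ at $\lambda$. Then move this atom, and the part $\theta\nu_i|_{[\lambda,\lambda+r]}$ of the previous measure, to the two points $\lambda-r$ and $\lambda+2r$ by barycentric coordinates. This move preserves mass and mean, and increases the integral of $g_i$ by at most $2\theta\omega(r)\bar e$.

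At least one third of the moved mass arrives at $\lambda-r$. By (2.4) this is at least $\theta\chi/3$. Remove the atom $\theta\chi/3$ at $\lambda-r$ from each measure, and record it.

The new common mass and mean satisfy
$$e'=(1+\theta\varepsilon)\bar e-\theta\chi/3,\qquad x'-\lambda e'=w+r\theta\chi/3 .$$
By (2.4), $x'-\lambda e'\ge r\theta\bar e/6\ge he'$. Using $r\le L$ and (2.4) for $i=0$, we also get
$$\beta e'-x'\ge L\bar e-w+L\theta(\varepsilon\bar e-\chi)\ge(1-\theta)(L\bar e-w)\ge0 .$$
Thus $(\lambda+h)e'\le x'\le\beta e'$.

*The iteration.* Start with $\lambda=\alpha$ and stop when $\lambda>\beta-r$. The number $k$ of steps satisfies $k\theta\le12(\beta-\alpha)/r$. Consequently:

- all the masses are at most $(1+\theta\varepsilon)^ke\le2e$;
- the added atoms lie in $[\alpha,\beta]$ and have total mass at most $2k\theta\varepsilon e=O(r)e$;
- the moves increase the integral of $g_i$ by at most $4k\theta\omega(r)e=o(1)e$ in total.

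These bounds do not involve $C$.

The final mass and mean satisfy $(\beta-r)e_k\le x_k\le\beta e_k$. By the tangent inequality at $\beta$, the integral of $g_i$ for the final $i$-th measure is at least $g_i(\beta)e_k-O(r)e$.

Let $\mu_r$ consist of the recorded atoms and the atom $e_k$ at $\beta$. It is carried by $[\alpha-r,\beta]$. Its mass and mean differ from $e$ and $x$ by elements of $O(r)[-e,e]$. For the original $\nu_i$ we have
$$\int g_i\,d\mu_r\le\int g_i\,d\nu_i+o(1)e .$$
A cluster point of $\mu_r$ as $r\to0$ proves the first assertion.

The continuous functions $g$ satisfying (2.3) for all $\nu$ form a convex cone. It contains the affine functions and is closed under locally uniform limits. Hence it contains $g(at)$ for $g=f*\rho$ and all $a>0$. Strict convexity of $f$ gives $g''>0$, so the cone also contains
$$t^2=\lim_{a\to0}\frac{2\,\big(g(at)-g(0)-atg'(0)\big)}{a^2g''(0)} .\qquad∎$$

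**Theorem 2.2.** *Under the preceding assumptions $V$ is locally Jordan.*

*Proof.* Fix $0\ne u\ge0$ and let $\Omega$ be the interior of the cone of $V_u$. For $a\in\Omega$ choose $0<\alpha<\beta$ with $\alpha a\le u\le\beta a$. Let $\iota(a)$ be the least value of $\int t^2d\nu$ over the compactly supported measures with mass $a$ and mean $u$. By Theorem 2.1 it exists and is attained by a measure $\mu$ on $[\alpha,\beta]$. So $\alpha u\le\iota(a)\le\beta u$, and $\iota(a)\in\Omega$.

Adding an atom at $0$ shows that $\iota$ reverses the order. Rescaling measures shows that it is homogeneous of degree $-1$, and mixing them shows that it is convex. The image of $t^2\mu$ under $t\mapsto1/t$ has mass $\iota(a)$, mean $u$ and second moment $a$. Therefore $\iota\iota(a)\le a$, which also gives $\iota\iota\iota=\iota$.

We claim that, for $b\in\Omega$,
$$\iota(b)\ge\alpha u\ \Longrightarrow\ \alpha b\le u.\tag{2.5}$$
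Let $\lambda>0$ be the largest number with $\lambda b\le u$. Take $\Lambda>\max(\lambda,\alpha)$ with $u\le\Lambda b$. The measure on $\{\lambda,\Lambda\}$ with mass $b$ and mean $u$ gives
$$\alpha u\le\iota(b)\le(\lambda+\Lambda)u-\lambda\Lambda b.$$
By the maximality of $\lambda$ we get $\Lambda\le\lambda+\Lambda-\alpha$. So $\lambda\ge\alpha$, proving (2.5).

Put $a_0=\iota\iota(a)$ and $a_s=a_0+s(a-a_0)\in\Omega$ for $s\ge1$. Since $\iota(a_0)=\iota(a)$, convexity gives $\iota(a_s)\ge\iota(a)\ge\alpha u$. By (2.5), $\alpha a_s\le u$ for all $s\ge1$, whence $a=a_0$.

Thus $\iota$ is an involution, and Theorem 1.1 makes $V_u$ a JB-algebra. Being a dual space, it is a JBW-algebra. ∎

We return to proper cones $Q$ of any finite dimension.

**Lemma 2.4.** *If some $V_u$ is a JB-algebra containing $\mathrm{Sym}_n$ as a subalgebra, then $(Q,\mathrm{Sym}_n)$ satisfies* (M).

*Proof.* Let $e_1$ be the first basis vector of $\mathbb R^n$, and let $\sigma$ be a state of $V_u$ with $\sigma(e_1e_1^T)=1$. Then $\sigma(c)=c_{11}$ on $\mathrm{Sym}_n$. The symmetric matrix $m(v)=ve_1^T+e_1v^T-v_1e_1e_1^T$ is linear in $v$, and $m(v)e_1=v$. So the formula
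$$v^TP(c)v=\sigma(U_{m(v)}c)$$
defines a positive projection $P:V_u\to\mathrm{Sym}_n$.

Let $\tau$ satisfy the hypotheses of (M) in $\mathrm{Sym}_n$. It is represented by a measure $\nu$ on a base of $Q_\ell$ with values in $V$ and mass in $V_u$. The positive operator $g\mapsto P(\int g\,d\nu)$ on continuous functions gives a representing measure with values in $\mathrm{Sym}_n$. ∎

**Theorem 2.3.** *If $Q$ is proper and $(Q,V)$ satisfies* (M), *then $(Q,V)$ is admissible.*

*Proof.* Assume that $V$ is not a lattice and $\dim Y\ge3$.

*The case $\dim Y=3$.* By Lemma 2.1 and Theorem 2.2, $V$ is locally Jordan. Not all $V_u$ are lattices, since otherwise $V$ would have the Riesz decomposition property. By (J1) and Lemma 2.4, Theorem 2.1 therefore applies in $\mathrm{Sym}_2$.

Let $X=\mathrm{diag}(\lambda_1,\lambda_2)$ with $\lambda_1=\alpha\ne\beta=\lambda_2$. The spectral measure of $X$ is the only measure with mass $I$ and mean $X$ on the segment joining $\alpha$ and $\beta$. Indeed, the mass of the open segment must have its range in both eigenspaces.

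Let $g=f*\rho$. Apply (2.3) to the average of the spectral measures of $X\pm\delta H$. It shows that the second derivative of $g(X+\delta H)$ at $\delta=0$ is positive semidefinite. In terms of divided differences, its entries are $2\sum_kg[\lambda_i,\lambda_k,\lambda_j]H_{ik}H_{kj}$. Take $H=\begin{pmatrix}1&s\\s&0\end{pmatrix}$, divide the determinant by $s^2$ and let $s\to0$. We obtain
$$g[\alpha,\alpha,\alpha]\,g[\alpha,\beta,\beta]\ge g[\alpha,\alpha,\beta]^2.\tag{2.6}$$

Fix $\alpha$ and put $\Delta(\beta)=g[\alpha,\alpha,\beta]>0$. Then $g[\alpha,\beta,\beta]=\Delta+(\beta-\alpha)\Delta'$. So (2.6) says that the smooth function
$$w(\beta)=\frac1{\beta-\alpha}\Big(\frac1{\Delta(\beta)}-\frac1{\Delta(\alpha)}\Big)$$
is nonincreasing on $\mathbb R$. As $\Delta>0$, we have $\limsup_{-\infty}w\le0\le\liminf_{+\infty}w$. Hence $w=0$ and $g$ is quadratic. This holds for every $\rho$, so $f(t)=ct^2$ and $Q$ is a Lorentz cone.

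*The case $\dim Y\ge4$.* Property (L′), and hence (M), passes to every proper linear image $\pi Q$: compose $A$ and $\ell$ with $\pi$. The three-dimensional sections of $Q^*$ through an interior point are the duals of such images. By the first case they are Lorentz cones, and $V$ is locally Jordan. By Proposition 1.1, $Q^*$ and $Q$ are Lorentz cones.

Suppose that some $V_u$ contains $\mathrm{Sym}_3$. By projection and Lemma 2.4, (M) holds for $\mathrm{Sym}_3$ and the four-dimensional Lorentz cone. We realize the latter as the positive Hermitian $2\times2$ matrices. Put
$$\xi_1=(1,0),\quad\xi_2=(0,1),\quad\xi_3=(1,1),\quad\xi_4=(1,i).$$
Let $v_1,v_2,v_3$ be the standard basis of $\mathbb R^3$, let $v_4=(1,1,1)$, and set
$$\tau=\sum_{j=1}^4\xi_j\xi_j^*\otimes v_jv_j^T .$$
The matrices $\xi_j\xi_j^*$ are linearly independent, so some $\ell$ takes the values $1,1,1,-\frac13$ on them. Then $\ell(\tau)=I-\frac13v_4v_4^T\ge0$.

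Let $\xi\otimes v=\sum a_j\,\xi_j\otimes v_j$ be a nonzero vector in the range of the matrix $\tau$, with $v$ real. Writing coordinates as superscripts, we find
$$v^1\xi^2=ia_4,\qquad v^2\xi^1=a_4,\qquad v^3(\xi^2-\xi^1)=(i-1)a_4 .$$
If $a_4=0$, then $\xi\otimes v$ is a multiple of $\xi_j\otimes v_j$ for some $j\le3$. Otherwise $i/v^1-1/v^2=(i-1)/v^3$, so $v^1=v^2=v^3$ and $\xi\otimes v$ is a multiple of $\xi_4\otimes v_4$.

Thus, in any finite decomposition $\tau=\sum q\otimes c$ with $q,c\ge0$, each term is a multiple of one of the four given terms. The fourth must occur, because $\tau$ has rank four. In finite dimensions $\Sigma(Q_\ell)$ consists of finite sums, so $\tau\notin\Sigma(Q_\ell)$. This contradicts (M). ∎

*Remark 2.1.* In an operator algebra, (2.3) for $t^2$ is Kadison's inequality [10], and Lemma 2.3 was suggested by the shorted operator [1]. Here both are obtained before any product exists. Inequality (2.6) goes back to Kraus [11]; for its consequences see [8].

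**3. Duality Theory.** We first prove the multiplier rule in Jordan algebras.

**Lemma 3.1.** *If $Q$ is a three-dimensional Lorentz cone and $J$ is a JBW-algebra, then $(Q,J)$ satisfies* (L).

*Proof.* Realize $Q$ as the positive matrices $\begin{pmatrix}s_0&s_1\\s_1&s_2\end{pmatrix}$. If $\ell\ge0$ on $Q$, take $k=0$. Otherwise a congruence reduces $\ell$ to $s_1$.

First let $E$ be the self-adjoint part of a unital C\*-algebra. We verify (M) for $V=E^*$. Let $\tau=(e,x,y)\in\Sigma(Q)$ with $x\ge0$. Since $\Sigma(Q_\ell)$ is closed, we may add $\varepsilon(e+y)$ to $e$ and so assume $\tau\in Y\otimes V_e$.

The ideal $V_e$ is order isomorphic to the self-adjoint part of the commutant in the GNS representation of $e$, with $e$ corresponding to $1$. There Proposition 1.2 gives $\begin{pmatrix}1&x\\x&y\end{pmatrix}\ge0$, that is, $y\ge x^2$. By the spectral theorem,
$$\tau=(1,x,x^2)+(0,0,y-x^2)\in\Sigma(Q_\ell).$$
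Hence $(Q,E)$ satisfies (L′).

Now let $As=s_0a+s_1c+s_2b$ take values in $J$ and be positive on $Q_\ell$. Every multiplier satisfies $0\le k\le a+b+c$. By weak\* compactness it suffices to treat $a+\varepsilon1$ in place of $a$. Applying $U_{a^{-1/2}}$, we may then assume $a=1$.

By (J2), the JB-algebra $B$ generated by $1,b,c$ acts on a Hilbert space. Represent it by $x\mapsto x\oplus x^T$, where the transpose refers to an orthonormal basis. The \*-antiautomorphism $\Phi(x\oplus y)=y^T\oplus x^T$ fixes $B$. Let $E$ be the self-adjoint part of the C\*-algebra generated by $B$. By (J2), $\frac12(\mathrm{id}+\Phi)$ is a positive projection of $E$ onto $B$.

As $J$ is a dual space with weak\* closed cone, this projection extends to a positive map $E^{**}\to J$. The image of the multiplier given by (L′) is the required $k$. ∎

**Lemma 3.2.** *Let $Q$ be a finite-dimensional Lorentz cone and $J$ a JBW-algebra with no subalgebra isomorphic to $\mathrm{Sym}_3$. Then $(Q,J)$ satisfies* (L).

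*Proof.* Suppose first that $J$ is finite-dimensional and ordered by a Lorentz cone. We verify (M) for its dual. Let $\tau\in\Sigma(Q)$ with $\ell(\tau)\ge0$. Write $\tau=\sum q_j\otimes c_j$, with $q_j\in Q$ and $c_j$ in a fixed compact base of the dual cone, so that $\sum\ell(q_j)_-$ is minimal. The minimum exists because the pairs $(q\otimes c,\ell(q)_-)$ generate a cone with compact base.

Assume $\ell(q_1)<0$. Since $\ell(\tau)\ge0$, the element $c_1$ is dominated by a multiple of the sum of the $c_j$ with $\ell(q_j)>0$. The sum of two distinct points of the base is an interior point. So a set $I$ of at most two such indices already has this property. For small $\varepsilon\in(0,1)$, the tensor
$$\tau'=\varepsilon q_1\otimes c_1+\sum_{j\in I}q_j\otimes c_j$$
therefore satisfies $\ell(\tau')\ge0$.

Its vectors $q_j$ lie in a three-dimensional section of $Q$ through the interior. (If $\dim Y\le2$, use instead case (b) of Theorem 3.1, which is proved directly.) By Lemma 3.1 and Proposition 1.3, $\tau'$ can be rewritten with vectors of $Q_\ell$. This contradicts minimality.

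Property (L) passes to finite products. For general $J$, use the description in (J1). Keep finitely many summands, average over finitely many disjoint sets of finite positive measure, and project each $H$ onto a finite-dimensional subspace. This gives positive contractions $P_\gamma$ of $J$ onto finite products of finite-dimensional Lorentz ordered spaces. They converge pointwise weak\* to the identity.

Let $k_\gamma$ be a multiplier for $P_\gamma A$. If $q\in Q$ and $\ell(q)=1$, then $0\le k_\gamma\le P_\gamma Aq$. A weak\* cluster point of $(k_\gamma)$ is a multiplier for $A$. ∎

**Theorem 3.1.** *Let $Q$ be a proper cone and $E$ an ordered Banach space. The following statements are equivalent:*

(*i*) *$(Q,E)$ satisfies* (L′);

(*ii*) *$(Q,E^*)$ is admissible;*

(*iii*) *$(Q,E^*)$ satisfies* (L);

(*iv*) *$(Q,E^{**})$ is admissible.*

*Proof.* We show that every admissible pair $(Q,Z)$ satisfies (L).

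In case (a), $Z$ is order complete by weak\* compactness. Take $k=\inf\{Aq\mid q\in Q,\ \ell(q)=1\}$. If $q'\in Q$ and $\ell(q')=-1$, then $-Aq'$ is a lower bound of this set, so $k$ is a multiplier.

In case (b), either $\ell\ge0$ on $Q$ and $k=0$ works, or $Q$ is generated by $q_\pm$ with $\ell(q_\pm)=\pm1$ and $k=Aq_+$ works.

In cases (c) and (d), the range of $A$ lies in some $Z_u$, and Lemmas 3.1 and 3.2 apply.

Thus (*ii*)⇒(*iii*) and (*iv*)⇒(*i*). Proposition 1.3 and Theorem 2.3, applied to $E$ and to $E^*$, give (*i*)⇒(*ii*) and (*iii*)⇒(*iv*). ∎

We can now state the main result.

**Theorem 3.2.** *Let $Y\ne\{0\}$ be a linear space of any dimension, ordered by a pointed, lineally closed convex cone $Q$ with $Q^i\neq\emptyset$. Let $Z$ be a dual ordered space. The following statements are equivalent:*

(*i*) (F) *holds for every linear space $X$ and all $S,A,y_0,z_0$ such that $S\bar x-y_0\in Q^i$ for some $\bar x\in X$;*

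(*ii*) *$(Q,Z)$ is admissible.*

*For an arbitrary ordered Banach space $E$, statement* (*i*), *with $A$ and $z_0$ taking values in $E$ and with $T\in L^+(Y,E^{**})$, holds iff $(Q,E^{**})$ is admissible.*

*Proof.* (*i*)⇒(*ii*). Statement (*i*) passes to finite-dimensional sections of $Q$ through a point of $Q^i$. By Proposition 1.1, $(Q,Z)$ is admissible if all these sections give admissible pairs. So let $\dim Y<\infty$.

Let $A$ be positive on $Q_\ell$, and choose $y_1\in Q^i$ with $\ell(y_1)=1$. Apply (F) to the inclusion $S:\ker\ell\to Y$ and the restriction of $A$, with $y_0=-y_1$ and $z_0=-Ay_1$. We get $T\ge0$ with $T=A$ on $\ker\ell$ and $k=Ay_1-Ty_1\ge0$. Then $A=T+\ell\otimes k$. So (L) holds, and Theorem 3.1 applies.

(*ii*)⇒(*i*). Case (a) is [20, Th. 2.11], with a linear objective and no sign constraint on $x$. In the other cases $Q$ is a Lorentz cone.

Assume the premise of (F), and put $M=S(X)-y_0$. If $Sx=0$, then $A(\bar x+tx)\ge z_0$ for all real $t$, so $Ax=0$. Hence $a(Sx-y_0)=Ax-z_0$ defines an affine map on $M$, positive on $M\cap Q$. It is enough to find $T\in L^+(Y,Z)$ and $k\ge0$ with$$a=T+k\quad\text{on }M,\tag{3.1}$$
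for then $TS=A$ and $Ty_0=z_0+k$.

First let $\dim Y<\infty$. The span of $M$ meets $Q^i$, so the projection onto it which is orthogonal for the Lorentz form is positive. We may therefore assume that $M$ spans $Y$.

If $0\in M$, take $k=a(0)$ and $T=a-k$. Then $T\ge0$, because $tTq+k\ge0$ for all $q\in Q$ and $t>0$. If $0\notin M$, write $M=\{\ell=1\}$. The linear extension of $a$ is positive on $Q\cap\{\ell>0\}$, hence on its closure $Q_\ell$. Now (L) gives (3.1).

In general, solve (3.1) on every finite-dimensional subspace containing $y_1=S\bar x-y_0$. For these solutions, $k$ and $Ty_1$ lie in $[0,a(y_1)]$. Since $y_1$ is an order unit, the values $Ty$ stay in a fixed order interval for each $y$. A pointwise weak\* cluster point solves (3.1) on $Y$.

For the last assertion, the first part of the proof gives (L′) for all the sections, and Theorem 3.1 (*iv*) applies. The converse follows by taking $Z=E^{**}$. ∎

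*Remark 3.1.* Reflexive ordered Banach spaces are dual ordered spaces. The self-adjoint parts of von Neumann algebras and of the Schatten classes $S_p$, $1<p<\infty$, are locally Jordan. Indeed, their order intervals are $[-u,u]=u^{1/2}[-s,s]u^{1/2}$, where $s$ is the support projection of $u$ and $[-s,s]$ is taken in the underlying von Neumann algebra. For finite-dimensional $Z$, the condition in (c) means that $Z^+$ is a symmetric cone, and that in (d) means that $Z^+$ is a product of Lorentz cones.

*Remark 3.2.* For Hilbert space operators, Lemma 3.1 also follows from the operator Fejér–Riesz theorem [15]. The finite-dimensional part of Lemma 3.2 is close to the decomposition theorem of Sturm and Zhang [17]. The essential new point is that there are no other cases. Symmetric cones and products of Lorentz cones also occur in [3], for a different, finite-dimensional property of pairs of cones.

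*Remark 3.3.* Theorem 3.2 concerns the inhomogeneous lemma, as stated in [20]. The homogeneous statement, with $y_0=0$ and $z_0=0$, is weaker. By the above proof it holds for a Lorentz cone and every dual ordered space. We do not classify the pairs which satisfy it.

**4. Applications.** Let $\mathcal F$ be a finite-dimensional space of real functions on a set $D$. Assume that its cone $\mathcal F^+$ of nonnegative functions is solid. The dual cone $Q\subset\mathcal F^*$ is proper, and is the closed convex cone generated by the evaluations. Consider the generally nonconvex problem
$$\text{(P)}\qquad\inf\{F(x)\mid x\in D,\ g(x)\ge0\},\qquad F\in\mathcal F\otimes Z,\quad g\in\mathcal F,$$
where $g$ is positive somewhere.

We say that *the S-lemma holds for $(\mathcal F,Z)$* if, for all such data, $F\ge0$ on $\{g\ge0\}$ implies $F-gk\ge0$ on $D$ for some $k\in Z^+$. When $\mathcal F$ contains the constants, this says that every lower bound of (P) is a lower bound of some Lagrangian. In particular, whenever the infimum in (P) exists, it is an attained dual value.

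**Theorem 4.1.** *Let $Z\ne\{0\}$ be a dual ordered space. The S-lemma holds for $(\mathcal F,Z)$ iff it holds for $(\mathcal F,\mathbb R)$ and $(Q,Z)$ is admissible.*

*Proof.* Regard $F$ as an operator $A:\mathcal F^*\to Z$ and $g$ as a linear form $\ell$. The S-lemma for $Z$ implies (L), hence admissibility. It also implies the scalar S-lemma: apply it to $F=hz$ with $0\ne z\ge0$, and compose with a positive functional equal to $1$ at $z$.

Conversely, let $F\ge0$ on $\{g\ge0\}$. For every positive $c\in Z^*$, the scalar lemma gives $c\circ F\in\mathcal F^++\mathbb R_+g$. So $A$ is positive on $Q_\ell$, and (L) provides $k$. ∎

**Corollary 4.1.** *For a dual ordered space $Z$, the S-lemma holds*

(*i*) *for polynomials of degree at most two on $\mathbb R$ iff $Z$ is locally Jordan;*

(*ii*) *for the functions $a\|x\|^2+\langle b,x\rangle+c$ on $\mathbb R^n$, $n\ge2$, iff $Z$ is locally Jordan of rank at most two;*

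(*iii*) *for all polynomials of degree at most two on $\mathbb R^n$, $n\ge2$, iff $Z$ is a lattice.*

*Proof.* The scalar statements follow from Yakubovich's S-lemma (see [13]). The cone $Q$ is, respectively, a Lorentz cone of dimension $3$, a Lorentz cone of dimension $n+2$, and the cone of $\mathrm{Sym}_{n+1}$. The last is not a Lorentz cone. Finally, lattices satisfy the conditions in (*i*) and (*ii*), since their principal ideals are spaces of continuous functions by Kakutani's theorem. ∎

**Theorem 4.2.** *Let $E$ be a complete order unit space with unit $u$. The following statements are equivalent:*

(*i*) *$E^{**}$ is a JBW-algebra with its given unit and cone;*

(*ii*) *whenever $a,b,c\in E$ satisfy $a+tc+t^2b\ge0$ for all $t\ge0$, and $\varepsilon>0$, there is $k\in E^+$ such that*
$$a+t(c-k)+t^2b\ge-\varepsilon(1+t^2)u\qquad\forall t\in\mathbb R .$$

*Proof.* Use the cone $Q$ and the form $\ell=s_1$ from Lemma 3.1. The operator $(s_0+s_2)\otimes u$ is interior to $L^+(Y,E)$. Hence (*ii*) is equivalent to condition (*iii*) of Proposition 1.3, and so to (L′).

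If (*i*) holds, (L′) follows from Lemma 3.1. Conversely, (L′) and Theorem 3.1 show that $E^{**}$ is locally Jordan. Since $E^{**}=(E^{**})_u$, (*i*) follows. ∎

*Remark 4.1.* The geometric characterization of JBW-algebras in [9] assumes a spectral theory, and those in [14] and [19] assume an inversion. Condition (*ii*) assumes only the existence of approximate Lagrange multipliers for the single constraint $t\ge0$.
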